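# Characterizing Markov chains whose finite-valued functions are all finite-dimensional

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dimension of a stochastic process is the dimension of its canonical observable operator model. It is defined for values in any measurable space, but an observer usually distinguishes only finitely many sets of values. We ask for which Markov chains all such observations have finite dimension. We answer the question for stationary chains on a standard Borel space whose marginal distribution has no atoms. If the transition probabilities have no atoms either, the condition is that the transition operator be strictly block triangular up to an operator of finite rank. In general, the only further ingredient is motion inside finite clusters of finitely many types. When the condition holds, the dimension of a $k$-valued observation is bounded by a polynomial in $k$. When it fails, a generic observation with eight values has infinite dimension. The characterization extends to continuous time for strongly continuous semigroups. Without the Markov property, no fixed number of values suffices for such a test.

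**key words:** observable operator models, functions of Markov chains, Hankel rank, algebraic operators

## 1 Introduction.

Jaeger [8] constructs an observable operator model (OOM) for every process with values in a measurable space $(E,\mathfrak B)$. In discrete time, a word $\bar a=A_0\ldots A_n$ of measurable sets denotes the event $\{X_0\in A_0,\ldots,X_n\in A_n\}$. The *dimension* of the process is the dimension of the space spanned by its prediction functions, which is the rank of the matrix $(\Pr(\bar b\bar a))_{\bar b,\bar a}$. If it is finite, there are matrices $\tau_A$, additive in $A$, and vectors $\sigma,v_0$ such that
$$\Pr(A_0\ldots A_n)=\sigma\tau_{A_n}\cdots\tau_{A_0}v_0 .\tag{1}$$

Finite dimension is inherited by every finite-valued function of the process. This article is about the converse.

**Definition 1** *A* quantization *of $X$ is the process that records which cell of a fixed finite measurable partition contains $X_n$. We call $X$* locally finite-dimensional *if all its quantizations have finite dimension.*

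A stationary Markov chain has finite dimension exactly when its transition operator $P$ has finite rank. Indeed, its prediction functions correspond to densities in the range of $P^*$, and their span contains every $P^*1_A$. The local property turns out to be weaker. We first state the result in its simplest case.

**Proposition 1** *Let $X$ be a stationary Markov chain on a standard Borel space, with marginal distribution $\pi$ and with transition probabilities that have no atoms. Then $X$ is locally finite-dimensional if and only if there is a finite partition $E_1,\ldots,E_m$ such that the operator $1_{E_i}P1_{E_j}$ on $L^2(\pi)$ has finite rank whenever $i\ge j$. If $X$ is also reversible, this holds if and only if $X$ itself has finite dimension.*

For example, let $P$ have density $1+u(x,y)$ on $[0,1]^2$. Let $u$ vanish outside $[0,\frac12)\times[\frac12,1]$, satisfy $|u|\le\frac12$, and have integral zero in each variable. If $u$ has infinite rank, the chain has infinite dimension although none of its quantizations does. Proposition 2 below also allows transition probabilities with atoms.

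The question is related to earlier work in probability and in operator theory.

In probability, functions of finite Markov chains have long been known to have finite dimension [1] [5] [6]; see [15] for a more recent account. Chains of finite rank on general spaces appear in [7] [16], and finite-dimensional OOMs with continuous values in [9]. These works start from a finite-dimensional model. The closest converse that we know is due to Burke and Rosenblatt [2], who asked which finite chains have *only Markovian* functions. Their answer is a combination of the identity and a matrix with identical rows. Our answer has a cluster operator in place of the identity, an operator of finite rank in place of the second term, and an additional triangular term on which there is no rank restriction. To our knowledge, this question has not been treated before.

In operator theory, triangular forms have been derived from spectral conditions on the compressions $1_AT1_A$ [13]. We need a triangular form modulo operators of finite rank, and prove one in section 5. Our use of Baire's theorem follows Kaplansky [10]. The selection argument in Proposition 8 is a greedy version of the matroid argument for spaces spanned by matrices of rank one [12].

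## 2 Clusters and the general characterization.

In sections 2 to 5, $X$ is a stationary Markov chain on a standard Borel space, with kernel $P$ and marginal distribution $\pi$, and **$\pi$ has no atoms**. Operators act on the complex space $H=L^2(\pi)$, and $\langle g,h\rangle=\int gh\,d\pi$. We write $1_A$ also for multiplication by $1_A$. An operator is *algebraic* if a nonzero polynomial annihilates it. Measurable sets modulo null sets form a complete metric space $\mathfrak M$, with distance $\pi(A\triangle B)$.

**Definition 2** *The* cluster *$[x]$ consists of $x$ and all $y$ such that $P^n(x,\{y\})>0$ and $P^m(y,\{x\})>0$ for some $n,m$. Its* cycle weights *are the numbers*
$$P(x_1,\{x_2\})\,P(x_2,\{x_3\})\cdots P(x_l,\{x_1\}),$$
*where $l\geq1$ and $x_1,\ldots,x_l\in[x]$ are distinct. Put $C(x,A)=P(x,A\cap[x])$ and $T=P-C$.*

The clusters are the classes of a Borel equivalence relation. For a finite partition $\xi$, let $\mathcal A_\xi$ be the unital algebra generated by $P$ and the $1_A$ with $A\in\xi$.

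**Proposition 2** *The following are equivalent.*

1. *$X$ is locally finite-dimensional.*
2. *The triples $(A,B,B')$ which generate a finite-dimensional quantization form a non-meagre subset of $\mathfrak M^3$.*
3. *Both of the following hold.*
   - *(a) There are an integer $\kappa$ and a finite set of numbers such that, for almost every $x$, the cluster $[x]$ has at most $\kappa$ points and all its cycle weights lie in that set.*
   - *(b) There is a finite partition $E_1,\ldots,E_m$ into unions of clusters such that $1_{E_i}T1_{E_j}$ has finite rank whenever $i\ge j$.*
4. *The dimension of $\mathcal A_\xi$ is bounded by a polynomial in the number of cells of $\xi$.*

Thus it suffices to test quantizations with eight cells. If the transition probabilities have no atoms, then $C=0$ and all clusters are singletons. This gives the first assertion of Proposition 1.

We introduce coordinates for the case that almost all clusters have at most $\kappa$ points. Number the points of each cluster according to a Borel linear order, and call these numbers *positions*. Let $S$ be the Borel space of clusters, with the image measure of $\pi$. This measure has no atoms.

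Since $\pi P=\pi$, the union of the clusters that meet a null set is null. Multiplication by square roots of densities therefore identifies $H$ with $\bigoplus_{i\le\kappa}L^2(S_i)$, where $S_i$ is the set of clusters with at least $i$ points. In these coordinates $C$ is multiplication by a bounded matrix function $C(s)$. The matrix $C(s)$ is diagonally similar to the matrix of transition probabilities within $s$. We identify subsets of $S$ with unions of clusters.

**Proof of 3 ⟹ 4 ⟹ 1 ⟹ 2.** Assume 3, and let $\xi$ have $k$ cells. Let $\mathcal D$ be the unital algebra generated by $C$ and the cells of $\xi$. Sort the clusters into $O(k^\kappa)$ classes according to their size, the weight of each cycle, and the cell that contains each position.

On one class, an entry of a product of generators is a sum of weights of walks. After its cycles are erased, the weight of a walk is a constant times the weight of a self-avoiding path. There are boundedly many such paths, so $\dim\mathcal D=O(k^\kappa)$.

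Write $T=F+U$, where $F$ has finite rank and $U$ is strictly block triangular. Since $\mathcal D$ is block diagonal,
$$\mathcal N=\sum_{j<m}\mathcal D(U\mathcal D)^j$$
is an algebra of dimension $O(k^{\kappa m})$. A product of elements of $\mathcal N$ with at least one factor $F$ has its range in the span of $\mathcal NFH$, and vanishes on $\bigcap_{N\in\mathcal N}\ker FN$. Such operators span a space of dimension $O(k^{2\kappa m})$. This proves 4.

For cells of $\xi$ we have $\Pr(A_0\ldots A_n)=\langle 1,1_{A_0}P\cdots1_{A_n}P1\rangle$. So the quantization has dimension at most $\dim\mathcal A_\xi$, and 4 implies 1. Finally, 1 implies 2 by Baire's theorem. □

Sections 3 to 5 prove 2 ⟹ 3. In sections 3 and 4 we assume condition 2.

## 3 Recurrences for the chain confined to a set.

Put $K_n(A)=(1_AP)^n1_A$. We say that a sequence of operators $(K_n)_{n\ge0}$ has *order at most $d$* if there is a nonzero vector $(c_0,\ldots,c_d)$ with
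$$\sum_i c_iK_{n+i}=0\qquad\text{for all }n\ge0 .$$
This is equivalent to the vanishing of all determinants
$$\det\big(\langle g_l,K_{n_l+i}h_l\rangle\big)_{0\le l,i\le d}.\tag{2}$$
The property is therefore preserved by weak limits. If the $K_n$ depend polynomially on a parameter, it extends from any nonempty open set of real parameters to all complex parameters. We call this *polynomial continuation*.

**Proposition 3** *There are $d$, $\delta>0$ and a set $A^0$ such that $(K_n(A))$ has order at most $d$ whenever $\pi(A\triangle A^0)<\delta$.*

**Proof.** The numbers $y_n=\langle1_B,K_n(A)1_{B'}\rangle$ depend continuously on $(A,B,B')$. If the triple generates a finite-dimensional quantization, they satisfy a linear recurrence by (1). The sets on which the Hankel matrix $(y_{i+j})$ has rank at most $d_0$ are closed. By condition 2, one of them contains a product of three balls.

Fix $A$ in the first ball. Because $\pi$ has no atoms, a function $g:E\to[0,1]$ that is close enough in $L^1$ to the centre of the second ball is a weak limit of indicators from that ball. These functions contain an open subset of real $L^\infty$. The same is true for the third ball. Pass to the limit in each variable separately, and then use polynomial continuation and density. It follows that $(\langle g,K_{i+j}(A)h\rangle)_{i,j}$ has rank at most $d_0$ for all $g,h\in H$.

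Put $d=2d_0$. If $K_0(A)h,\ldots,K_d(A)h$ were linearly independent, we could choose $g$ so that $\langle g,K_n(A)h\rangle$, for $n\le d$, is $1$ at $n=d_0$ and $0$ otherwise. This would give a nonzero minor of size $d_0+1$. So every vector in $1_AH$ is annihilated by some nonzero polynomial in $1_AP1_A$ of degree at most $d$. By Kaplansky's lemma [10], one such polynomial works for all vectors. □

We now replace $A$ by a random set. Let $c:E\to S'$ be a Borel map into a standard Borel space such that the image of $\pi$ has no atoms. Let $A^1,\ldots,A^N$ be measurable sets, and let $\phi$ assign measurably to each $s\in S'$ a probability vector on $\{1,\ldots,N\}$. Given a path, attach to the *distinct* points $s$ among $c(X_0),\ldots,c(X_n)$ independent indices $\iota(s)$ with laws $\phi(s)$. Define
$$K_n(\phi)h(x)=\mathbb E_x\big[h(X_n);\ X_i\in A^{\iota(c(X_i))}\text{ for }0\le i\le n\big].$$

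**Proposition 4** *The sequence $(K_n(\phi))$ has order at most $d$. In particular, $(K_n(A))$ has order at most $d$ for every $A$.*

**Proof.** Add the index $0$ for the set $A^0$. Let $\phi^t$ choose $0$ with probability $1-t$, and otherwise follow $\phi$. Since $K_n(\phi^t)$ is a polynomial in $t$, it suffices to treat $0<t<\min(\delta,1)$.

Take a refining sequence of finite Borel partitions of $S'$ that separates points. Give the cells of the $j$th partition independent indices, whose laws are the averages of $\phi^t$ over the cells. Let $A_j$ be the random set of those $x$ that belong to $A^\iota$, where $\iota$ is the index of the cell containing $c(x)$.

For bounded real $g,h$, put $Y_j=\langle g,K_n(A_j)h\rangle$. Distinct points eventually lie in distinct cells, and the cell averages converge almost everywhere. Hence $\mathbb EY_j\to\langle g,K_n(\phi^t)h\rangle$.

The square $Y_j^2$ is an expectation over two independent paths. Almost surely their images have no point of $S'$ in common, so eventually they meet no common cell. Hence the variance of $Y_j$ tends to zero. In the same way, the measure of the set of points with nonzero index tends to $t$ in probability.

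Along a subsequence these limits hold almost surely, for all $n$ and for $g,h$ in a countable dense set. Fix such a realization. Eventually $\pi(A_j\triangle A^0)<\delta$, and $K_n(A_j)\to K_n(\phi^t)$ weakly. Now apply Proposition 3. □

## 4 The structure of clusters.

**Proposition 5** *Almost every cluster has at most $\kappa=2d^2$ points. Almost surely, the chain never returns to a cluster that it has left.*

**Proof.** Join two distinct points $x,y$ by an edge if $P^n(x,\{y\})>0$ or $P^n(y,\{x\})>0$ for some $n$. The set of edges is $\pi\otimes\pi$-null, because a measure has only countably many atoms.

*Step 1. Almost surely, all connected components of the set $\{X_0,\ldots,X_n\}$ have at most $\kappa$ points.*

Let $\rho_n$ be the law of this finite set. For a signed measure $\gamma$ on subsets of bounded size, put
$$\hat\gamma(f)=\int\prod_{x\in\Lambda}f(x)\,\gamma(d\Lambda),\qquad f:E\to[0,1].$$
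By polarization, $\hat\gamma$ determines $\gamma$.

Apply Proposition 4 with $c$ the identity, the sets $E,\emptyset$, and $\phi=(f,1-f)$. It shows that the Hankel matrix $(\hat\rho_{i+j}(f))$ has rank at most $d$. Let $e\geq1$ be its largest rank as $f$ varies. An infinite Hankel matrix of rank $e$ has a nonzero leading principal minor of size $e$ [4]. So this minor is nonzero at some $f_0$, and after a small perturbation $f_0>0$.

Expand the vanishing minor with columns $0,\ldots,e$ and rows $0,\ldots,e-1,n$ along its last row. This gives
$$\sum_{j=0}^e\hat\gamma_j(f)\,\hat\rho_{n+j}(f)=0\quad\text{for all }f,n,\qquad\hat\gamma_e(f_0)\ne0 .$$
Here $\gamma_j$ is a signed combination of laws of unions of $e$ independent path segments, each with at most $2e$ points. We have used that independent segments are almost surely disjoint. Consequently $\sum_j\gamma_j*\rho_{n+j}=0$, where $*$ is the image of the product measure under union.

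Let $\chi(\Lambda)$ indicate that $\Lambda$ has a component with more than $\kappa$ points. Almost surely no edge joins independent segments, and $\gamma_j$ is carried by sets with at most $\kappa$ points. Multiplying by $\chi$ therefore gives
$$\sum_{j=0}^e\gamma_j*(\chi\rho_{n+j})=0 .$$
We have $\chi\rho_n=0$ for $n<e$. Evaluating at $f_0$, we get $\widehat{\chi\rho_n}(f_0)=0$ for all $n$ by induction. Since $f_0>0$, this means $\chi\rho_n=0$.

*Step 2. Conclusion.*

For almost every $x$, Step 1 holds for the chain started at $x$. Fix such an $x$. The chain can visit any finitely many points of $[x]$ with positive probability, and each of them is equal or adjacent to $x$. So $[x]$ has at most $\kappa$ points.

For $0<l<n$, let $\nu(dy)=\Pr_x(X_l\in dy,\ X_n=x)$. Then $\nu$-almost every $y$ is equal or adjacent to $x$. If $\nu$ had a nonatomic part, $\kappa+1$ successive returns to $x$ would pass through $\kappa+1$ distinct neighbours of $x$ with positive probability. This contradicts Step 1. So $\nu$ is atomic, and its atoms belong to $[x]$.

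Thus a path from $x$ back to $x$ almost surely stays in $[x]$. A path from $x$ to another point of $[x]$ can be continued to $x$ with positive probability, so it stays in $[x]$ too. Stationarity completes the proof. □

We can now use the coordinates of section 2. By Proposition 5, the directed graph of positive entries of $C(s)$ is strongly connected for almost every $s$. For $D\subseteq\{1,\ldots,\kappa\}$, let $A^D$ be the set of points whose position lies in $D$.

**Proposition 6** *Outside a null set of clusters, the cycle weights take only finitely many values. Thus condition 3(a) holds.*

**Proof.** By Proposition 4, $\sum_ic_iK_i(A^D)=0$ for some nonzero $(c_i)$. This is also an identity of kernels at almost every $x$. Restrict it to $[x]$ and use that the chain does not return to a cluster. We find that the principal submatrix of $C(s)$ on $D$ is annihilated by a polynomial that does not depend on $s$. Hence all principal minors of $C(s)$ take finitely many values.

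To pass to cycle weights we use invariant theory, as in [11]. The cycle weights generate the ring of polynomials in a matrix that are invariant under diagonal similarity. If all principal minors of a complex matrix vanish, so do all its cycle weights. Indeed, a shortest cycle of nonzero weight has no chord, so it gives the only nonzero term in the principal minor on its vertices.

Hilbert's theorem for linearly reductive groups [3, section 2.4] says that the invariant ring is integral over any homogeneous invariants that have the same common zeros as all invariants of positive degree. So each cycle weight satisfies a monic equation whose coefficients are polynomials in the principal minors. □

For nonempty $D$, put
$$\Gamma_D(z)=\sum_{n\ge0}z^n(1_{A^D}C)^n1_{A^D}\qquad(|z|<1).$$
Let $\Phi$ be the complex Banach space of tuples $f=(f_D)_{D\neq\emptyset}$ of functions in $L^\infty(S)$. We let $f$ act on $H$ as the operator $\sum_Df_D\Gamma_D(\frac12)$, and denote this operator by $f$ as well. When $C=0$, these are just the bounded multiplication operators.

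**Proposition 7** *The operator $Tf$ is algebraic for every $f\in\Phi$.*

**Proof.** Put $\Gamma_f(z)=\sum_Df_D\Gamma_D(z)$. Suppose first that $f_D\ge0$ and $\sum_Df_D\le1$. Apply Proposition 4 to the map $x\mapsto[x]$ and the sets $A^D$, giving the remaining probability to the empty set. A path splits into sojourns in distinct clusters, and these carry independent indices. Therefore, for small $z$,
$$\sum_{n\ge0}z^nK_n(f)=\sum_{j\ge0}\Gamma_f(z)\big(zT\Gamma_f(z)\big)^j.\tag{3}$$
This formula defines $K_n(f)$ as a polynomial on all of $\Phi$. By polynomial continuation, $(K_n(f))$ always has order at most $d$.

Fix $f$, and let $\Psi(z,t)$ be the right side of (3) for $tf$. It is analytic for $|z|<\frac34$ and small $t$. The determinants (2) vanish identically in $t$, so $(K_n(tf))$ satisfies a nontrivial recurrence with coefficients in $\mathbb C[t]$. Hence there is a nonzero polynomial $q(z,t)$ such that $q\Psi$ is a polynomial with operator coefficients.

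After cancelling powers of $z-\frac12$, we may assume that $q(\frac12,t)$ is not identically zero. Then
$$q(\tfrac12,t)\sum_{j\geq0}t^{j+1}2^{-j}f(Tf)^j$$
is a polynomial in $t$. A high coefficient of this series, multiplied by $T$, is a nontrivial linear relation between powers of $Tf$. □

## 5 Triangular form.

It remains to derive 3(b) from Proposition 7. A *family* is an operator-valued expression built by sums and products from fixed operators and variables in $\Phi$. It is *small* if its rank is bounded as the variables vary, and *large* otherwise.

We use two elementary facts. First, an analytic operator function on a ball of a Banach space, all of whose values have finite rank, has bounded rank. This follows from Baire's theorem and analytic continuation of minors. Second, if the rank is at most $r$, then all directional derivatives have rank at most $2r$, being limits of difference quotients.

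In this section sets are subsets of $S$ modulo null sets, and ultrafilters are ultrafilters of this Boolean algebra. They form a compact space. An element of $\Phi$ is *supported in* $A$ if all its components are.

**Proposition 8** *Let $\omega$ be an ultrafilter. Let $V(f),W(f)$ be families such that $V1_A$ and $1_AW$ are large for every $A\in\omega$. Then for every $A\in\omega$ and every $r$ there are $f\in\Phi$, and $g_1,g_2\in\Phi$ supported in $A$, such that*
$$\operatorname{rank}V(f)(c_1g_1+c_2g_2)W(f)\ge r\qquad\text{for all }(c_1,c_2)\ne(0,0).$$

**Proof.** *Step 1. Reduction to one pair of positions.*

Let $\varepsilon_i$ be the projection onto position $i$. Let $I$ be the set of $i$ for which $V\varepsilon_i1_B$ is large for all $B\in\omega$. Define $J$ in the same way from $1_B\varepsilon_jW$. Both sets are nonempty.

Shrink $A$ within $\omega$ so that the cluster size and the graph of $C(s)$ are constant on $A$, and so that $V\varepsilon_i1_A$ and $1_A\varepsilon_jW$ are small for $i\notin I$ and $j\notin J$. Take a shortest directed path from $I$ to $J$, possibly of length zero. Call its endpoints $i,j$ and its vertex set $D$. Then $D\cap I=\{i\}$ and $D\cap J=\{j\}$, and the $(i,j)$ entry $w(s)$ of $\Gamma_D(\frac12)$ is positive on $A$.

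For $\psi\in L^\infty(A)$, the operator $V\psi\Gamma_D(\frac12)W$ differs from $V_i\,\psi w\,W_j$ by an operator of rank at most some constant $r_0$. Here $V_i$ is the restriction of $V$ to position $i$, and $W_j$ is the component of $W$ in position $j$. In a fixed orthonormal basis of $H$, the matrix entries of $V_i\,\psi w\,W_j$ have the form
$$\int_A\psi(s)\,w(s)\,\alpha_k(f,s)\,\beta_l(f,s)\,ds,\tag{4}$$
where the $\alpha_k$ are the rows of $V_i$, the $\beta_l$ are the columns of $W_j$, and $ds$ is the measure on $S$.

*Step 2. Selection of points.*

Choose a countable linearly independent set in $\Phi$ such that every element of $\Phi$ is a bounded almost everywhere limit from its span $\Phi_0$. A bound on the rank of a family over $\Phi_0$ extends to $\Phi$, by strong convergence.

Choose versions of the countably many coefficient functions. Then $\alpha_k(\cdot,s)$ and $\beta_l(\cdot,s)$ are polynomial functions on $\Phi_0$ for every $s$. The polynomial functions form an integral domain; let $\mathbb K$ be its field of fractions. We regard $\alpha(s)=(\alpha_k(\cdot,s))_k$ and $\beta(s)=(\beta_l(\cdot,s))_l$ as vectors over $\mathbb K$.

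If $u:A\to\mathbb C^M$ is integrable, then $u(s)$ belongs to the subspace $\{\int\psi u:\psi\in L^\infty(A)\}$ for almost every $s$. This is because a linear functional that vanishes on the subspace vanishes on $u$ almost everywhere. Discard a null set so that this holds for $u=(w\alpha_k\beta_l)_{k,l\le L}$, for every $L$ and every $f\in\Phi_0$ with rational coordinates, and so that $w>0$ everywhere on $A$.

We claim that there are arbitrarily long sequences $s_1,s_2,\ldots$ in $A$ such that the $\alpha(s_n)$ are linearly independent over $\mathbb K$, and so are the $\beta(s_n)$. Suppose $n\geq0$ points have been chosen. The set $A'$ on which $\alpha(s)$ lies in the span of $\alpha(s_1),\ldots,\alpha(s_n)$ is measurable, and $V_i1_{A'}$ has rank at most $n$. Thus $A'\notin\omega$. The same holds for the corresponding set for $\beta$. The rest of $A$ belongs to $\omega$, so it has positive measure and contains a next point.

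*Step 3. Conclusion.*

Take $2(r+r_0)$ such points. There are a rational $f$ and an $L$ such that both systems remain independent after evaluation at $f$ and truncation to $L$ coordinates. For each $n$, choose $\psi_n$ so that (4) equals $w(s_n)\alpha_k(f,s_n)\beta_l(f,s_n)$ for $k,l\le L$.

For $\psi=\sum_n a_n\psi_n$, the truncated matrix (4) has rank equal to the number of nonzero $a_n$. Split the points into two halves. Let $g_1,g_2$ have the two corresponding sums of the $\psi_n$ as their $D$-components, and all other components zero. □

**Proposition 9** *Let $T$ be any bounded operator on $H$ such that $Tf$ is algebraic for all $f\in\Phi$. Then $T$ satisfies condition 3(b).*

**Proof.** The operators $fT$ are algebraic too. By Baire's theorem and polynomial continuation, their minimal polynomials have a largest degree $N$. Put
$$M_j(f)=T(fT)^{j-1},\qquad R(f,z)=T(1-zfT)^{-1}=\sum_{j\ge1}z^{j-1}M_j(f).$$
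Writing $\partial_g$ for the derivative in $f$ in the direction $g$, we have
$$\partial_gR=zRgR,\qquad\partial_zR=RfR,\qquad\partial_gM_n=\sum_{i=1}^{n-1}M_igM_{n-i}.\tag{5}$$

*Step 1. The families $M_j$ with $j>N$ are small.*

The minimal polynomial of $fT$ has analytic coefficients on the open set where its degree is $N$. Within this set choose a ball $O$ on which the number of distinct roots is maximal. After shrinking $O$, the roots are analytic, and each vanishes either everywhere or nowhere. Let $z_0(f)$ be the reciprocal of a nonzero root, and expand
$$R(f,z)=\sum_kR_k(f)\,(z-z_0(f))^{-k}.$$
The coefficients are analytic on $O$, and vanish for $k>N$. We show that they have finite rank for $k\ge1$.

Suppose not. Let $p\ge1$ be the largest index for which $R_p(f)$ has infinite rank at some $f\in O$, and fix this $f$. By the *essential order* of a Laurent series at $z_0(f)$ we mean its pole order when coefficients of finite rank are disregarded.

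For $k>p$, the derivatives $\partial_gR_k$ have finite rank. By (5), we conclude that
$$RgR\ \text{ has essential order at most }p\text{ whenever }\partial_gz_0=0.\tag{6}$$

For an ultrafilter $\omega$, let $u$ be the largest $k\ge1$ such that $R_k1_A$ has infinite rank for all $A\in\omega$. Put $u=0$ if there is none. Define $v$ in the same way from $1_AR_k$. Then $u,v\le p$. Choose $A\in\omega$ such that $R1_A$ and $1_AR$ have essential orders at most $u$ and $v$. For $g$ supported in $A$, the series $RgR$ has essential order at most $u+v$.

If $u+v>p$, then $u,v\ge1$, and the coefficient of order $u+v$ is $R_ugR_v$ modulo finite rank. By (6), this operator has finite rank on the closed subspace of those $g$ supported in $A$ with $\partial_gz_0=0$. Its rank there is thus bounded. This contradicts Proposition 8 for the constant families $R_u,R_v$, since some nontrivial combination of $g_1,g_2$ lies in that subspace. Hence $u+v\le p$.

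By compactness, $S$ has a finite partition into sets $A$ such that $RgR$ has essential order at most $p$ for all $g$ supported in $A$. Split $f$ along this partition. Then $RfR$ has essential order at most $p$. But $RfR=\partial_zR$ has the coefficient $-pR_p$ in order $p+1$, a contradiction.

For $f\in O$, the function $R(f,\cdot)$ is the sum of its polar parts and a polynomial of degree less than $N$. So $M_j$ has finite rank on $O$ for $j>N$. Its rank is therefore bounded on $O$, and by continuation on $\Phi$.

*Step 2. A height function.*

Let $a(\omega)$ be the largest $j$ such that $M_j1_A$ is large for all $A\in\omega$, or $0$ if there is none. By Step 1, $0\le a(\omega)\le N$. Write $\omega\to\omega'$ if $1_AT1_B$ has infinite rank for all $A\in\omega$ and $B\in\omega'$. We claim that
$$\omega\to\omega'\quad\text{implies}\quad a(\omega')>a(\omega).\tag{7}$$

Let $b\ge1$ be the largest $j$ such that $1_AM_j1_B$ is large for all $A\in\omega$ and $B\in\omega'$. Then $a(\omega')\ge b$, which settles the case $a(\omega)=0$.

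Suppose that $a=a(\omega)\ge1$ and $a(\omega')\le a$. Choose $A\in\omega$ and $B\in\omega'$ such that the following families are small:
$$M_j1_A\ \ (j>a),\qquad1_AM_j1_B\ \ (j>b),\qquad M_{a+b}1_B .$$
Differentiate the last one in a direction $g$ supported in $A$. By (5), the family
$$\sum_{i=1}^{a+b-1}M_igM_{a+b-i}1_B$$
is small. Its terms with $i\ne a$ are small by the choice of $A$ and $B$. So $M_agM_b1_B$ is small. This contradicts Proposition 8 for $V=M_a$ and $W=M_b1_B$, and proves (7).

*Step 3. The partition.*

For a finite partition of $S$, draw an arrow from a cell $A$ to a cell $B$ if $1_AT1_B$ has infinite rank. Arrows persist when the partition is coarsened.

Suppose that every partition admitted a walk with $N+1$ arrows. These walks would form an inverse system of nonempty finite sets. An element of its limit is a chain $\omega_0\to\cdots\to\omega_{N+1}$, which (7) excludes. So some partition admits no such walk. Its graph has no loops or cycles, and we can number its cells so that all arrows increase the index. This is 3(b). □

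Propositions 6, 7 and 9 complete the proof of Proposition 2.

**Remark 1** *This section does not use that $T$ is positive. With singleton clusters it gives a statement about arbitrary bounded operators on $L^2(\pi)$: the operator $fT$ is algebraic for every bounded function $f$ if and only if $T$ is strictly block triangular, for a finite measurable partition, modulo finite rank. The "if" part holds because $fT$ is then the sum of a nilpotent operator and one of finite rank.*

## 6 Reversibility, continuous time, and the role of the Markov property.

**Proposition 10** *Under the assumptions of section 2, a reversible chain is locally finite-dimensional if and only if 3(a) holds and $P-C$ has finite rank.*

**Proof.** The measure $\pi(dx)P(x,dy)$ and the cluster relation are symmetric, so $T$ is self-adjoint. In 3(b), the blocks with $i<j$ are then adjoints of blocks of finite rank. Conversely, if $T$ has finite rank, 3(b) holds with $m=1$. □

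With $C=0$ this proves the last assertion of Proposition 1. For instance, a generic eight-valued quantization of a stationary Gaussian autoregression of order one, with nonzero coefficient, has infinite dimension. The chain that stays put with probability $\frac12$ and otherwise draws a new state from $\pi$ is locally finite-dimensional.

In continuous time, dimension is defined by the words $(A_0,r_0)\ldots(A_n,r_n)$ of [8], which also record the gaps between observations.

**Proposition 11** *Let $(X_t)_{t\ge0}$ be a stationary Markov process on a standard Borel space whose marginal distribution has no atoms. Assume that its semigroup $(P_t)$ is strongly continuous on $L^2(\pi)$, with generator $Q$. Then $X$ is locally finite-dimensional if and only if $Q$ is bounded and, for $c>\|Q\|$, the Markov operator $P=1+Q/c$ satisfies condition 3 of Proposition 2.*

**Proof.** We use that a bounded generator of a positive semigroup on a Banach lattice satisfies $Q+\|Q\|\ge0$ [14, C-II]. So $P$ is a Markov operator preserving $\pi$, and it is given by a kernel. If it satisfies condition 3, then $\mathcal A_\xi$ is finite-dimensional and contains all $P_t$. Hence each quantization has finite dimension.

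Conversely, let $X$ be locally finite-dimensional. Sample it at the times of an independent Poisson process of rate one, starting at time zero. The resulting chain has transition operator $G=(1-Q)^{-1}$. Its word probabilities are averages over the gaps of those of $X$, and averaging rows and columns does not raise a finite rank. So this chain is locally finite-dimensional.

By condition 4, $G$ is algebraic. It is also injective, so its inverse is a polynomial in $G$. Thus $Q$ is bounded, and $P$ is a polynomial in $G$. Therefore $P$ inherits condition 4, and with it condition 3. □

The reduction to a fixed number of cells depends on the Markov property.

**Proposition 12** *For every $k\ge2$ there is a stationary process with uniform marginals on $[0,1]$ such that all quantizations with at most $k$ cells are i.i.d., while one with $k+1$ cells has infinite dimension.*

**Proof.** Let $\xi$ consist of $k+1$ equal intervals. Choose linearly independent $\xi$-measurable functions $u_1,\ldots,u_k$ of mean zero, so small that
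$$\Delta(x_1,\ldots,x_k)=\det(u_i(x_j))$$
is bounded by $1$ in absolute value. Draw $\theta$ uniformly from $[0,1]$. Given $\theta$, concatenate independent blocks of length $k$ with density $1+\theta\Delta$. Shift the sequence by an independent uniform phase to make it stationary.

For a partition with at most $k$ cells, the conditional expectations of the $u_i$ lie in a space of dimension at most $k-1$. So the conditional expectation of $\Delta$, given the cells of all coordinates, is zero. The quantization is therefore i.i.d.

Since $\Delta$ has mean zero in each variable, only the aligned phase contributes to
$$\mathbb E\prod_{b=0}^{n-1}\Delta(X_{bk},\ldots,X_{bk+k-1})=\frac{\|\Delta\|_2^{2n}}{k(n+1)}\qquad(n\ge1).$$
If the quantization by $\xi$ had finite dimension, this sequence would satisfy a linear recurrence by (1). It does not, since its generating function has a logarithmic singularity. □

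## 7 Conclusion.

For stationary Markov chains with a marginal distribution without atoms, finite-dimensional OOMs of all quantizations have three sources: transitions of finite rank, motion inside finite clusters of finitely many types, and arbitrary transitions that ascend a finite ordering of the state space. Reversibility makes the third source one of finite rank. A reversible chain with atomless transition probabilities therefore has finite dimension as soon as its eight-valued quantizations do.

The following questions are not settled here.

- Can eight cells be replaced by two? In particular, is it enough that the time spent in each measurable set before leaving it has a rational generating function?
- What is the characterization when $\pi$ has infinitely many atoms? The random sets of Proposition 4 are then no longer available.
- Which exponents occur for the growth of the largest dimension of a $k$-valued quantization? The exponent obtained in section 2 is only an upper bound.
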